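# A SHORT PROOF OF THE CONVERGENCE RATES FOR PREFERENCES RECOVERED FROM FINITE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives elementary proofs of the three results in the online appendix to "Recovering Preferences from Finite Data" (Chambers, Echenique, and Lambert, 2020, henceforth CEL): Proposition S.1 and Corollaries S.1 and S.2. Both corollaries follow, with better exponents, from Markov's inequality applied to a single product. No result of the appendix or of the main article is used.

## 1. Estimation without closedness

We begin with CEL's Proposition S.1, which separates identification from estimation.

A *preference* on $X$ is a complete binary relation $\succeq$ that is closed in $X\times X$. Its strict part $\succ$ is therefore open. It is *locally strict* if every pair in $\succeq$ is a limit of pairs in $\succ$. It *rationalizes* a collection of binary choices if each chosen alternative is weakly preferred to the rejected one. An increasing sequence $\{\Sigma_n\}$ of finite sets of binary choice problems is *exhaustive* if the alternatives it uses are dense in $X$ and any two of them are eventually compared.

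In this section, $X=[0,1]$ and $\mathcal P$ consists of the transitive, locally strict preferences. We write $\rho$ for the Euclidean Hausdorff distance between subsets of $X\times X$, and $\succeq^I=X\times X$ for total indifference.

**Proposition 1.** *Let $\{\Sigma_n\}$ be exhaustive, and let $\succeq^*\in\mathcal P$ rationalize the subject's choices.*

1. *No other member of $\mathcal P$ rationalizes the choices on $\bigcup_n\Sigma_n$.*
2. *For each $n$, some $\succeq_n\in\mathcal P$ rationalizes the choices on $\Sigma_n$ and satisfies $\rho(\succeq_n,\succeq^I)\le 1/n$.*

*Consequently, neither $\mathcal P$ nor the set of all locally strict preferences is closed.*

The first part is the usual density argument. For the second, we keep CEL's idea of an oscillating utility but put all its local minima at one level. Those minima alone bring the preference close to total indifference.

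*Proof.* Suppose two distinct members of $\mathcal P$ rationalize all the choices. Label them so that $x\succeq_A y$ and $y\succ_B x$ for some $x,y$. By local strictness, the open set of pairs with $x'\succ_A y'$ and $y'\succ_B x'$ is nonempty. By exhaustiveness, one of these pairs is offered to the subject. Either choice from it contradicts one of the two preferences.

For the second part, let $G$ consist of $0,1/n,\dots,1$ and the alternatives used in $\Sigma_n$. Let $F$ be the set of midpoints of consecutive points of $G$. Put
$$u(z)=|\{z'\in G:z\succeq^* z'\}|\ge1\quad\text{for }z\in G,\qquad u=0\quad\text{on }F,$$
and interpolate linearly. Since $\succeq^*$ is transitive, the preference $\succeq_n$ represented by $u$ rationalizes the choices on $\Sigma_n$.

To check local strictness, let $u(x)\ge u(y)$. If $u(y)>0$, move $y$ slightly down its linear piece. If $u(y)=0$, replace $x$ with a nearby point outside $F$. Either way the inequality becomes strict.

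Finally, $\succeq_n$ contains $F\times F$, and every alternative is within $1/(2n)$ of $F$. Hence $\rho(\succeq_n,\succeq^I)\le1/n$. The limit $\succeq^I$ is not locally strict, which gives the last assertion. $\square$

## 2. Convergence rates from a product inequality

This section contains all the probability needed for the two corollaries.

Let $X$ be a locally compact subset of a Euclidean space and $\mathcal P$ a class of preferences on $X$. Each choice problem consists of two independent draws from a distribution $\lambda$, and we also write $\lambda$ for the product measure. A subject with preference $\succeq^*\in\mathcal P$ picks $x$ from $\{x,y\}$ with probability $q(x,y)=q(\succeq^*;x,y)$. This function is measurable, satisfies $q(x,y)+q(y,x)=1$, and exceeds $1/2$ when $x\succ^*y$.

Record the $i$-th observation as the ordered pair $w_i=(\text{chosen},\text{rejected})$. The $w_i$ are independent, and their common law $\nu$ has density $2q$ with respect to $\lambda$. The *Kemeny-minimizing estimator* $\succeq_n$ is any measurably selected maximizer of $\sum_{i\le n}\mathbf 1_\succeq(w_i)$ over $\mathcal P$.[^1] Given a distance $\rho$ on $\mathcal P$, let $N(\eta,\delta)$ be the least $N$ such that
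$$\Pr\big(\rho(\succeq_n,\succeq^*)\ge\eta\big)\le\delta\qquad\text{for all }n\ge N\text{ and all }\succeq^*\in\mathcal P.$$
If $N(\eta,\delta)$ is finite for all small $\eta$ and $\delta$, the estimator is consistent.

The class $\mathcal P$ *shatters* a finite set $S\subseteq X\times X$ if its members cut out every subset of $S$. Its *VC dimension* is the largest size of a shattered set.[^2] Sauer's (1972) lemma says that a class of VC dimension at most $V$ cuts out at most $(j+1)^V$ subsets of any $j$-point set.[^3]

For a true preference $\succeq^*$ and a competitor $\succeq$, define the *margin* and the *disagreement set* by
$$m(x,y)=2q(x,y)-1,\qquad D=\{(x,y):x\succ^*y\text{ and }y\succ x\}.$$

**Proposition 2.** *Let $\mathcal P$ have finite VC dimension, and let each of its members have a $\lambda$-null indifference set. Suppose there are positive constants $A,a,\alpha,\beta,\eta_0$ such that, for all $\succeq^*,\succeq\in\mathcal P$:*

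(i) *$\lambda\{(x,y):x\succ^*y,\ m(x,y)<t\}\le At^\alpha$ for every $t>0$;*

(ii) *$\int_D m\,\mathrm d\lambda\ge a\eta^\beta$ whenever $0<\eta<\eta_0$ and $\rho(\succeq,\succeq^*)\ge\eta$.*

*Then, as $\eta,\delta\to0$,*
$$N(\eta,\delta)=O\left(\frac1{\eta^{\gamma}}\ln\frac1{\eta\delta}\right),\qquad\text{where }\gamma=\beta+\frac{\beta}{1+\alpha}.$$
*In particular, $N(\eta,\delta)=O(\eta^{-\gamma'}\ln(1/\delta))$ for every $\gamma'>\gamma$.*

CEL obtain their rates from Theorem 3 of Chambers, Echenique, and Lambert (2021), which converts (ii) into a bound of order $\eta^{-2\beta}\ln(1/\delta)$. VC bounds of that kind, with no factor $\ln(1/\eta)$, are usually proved by symmetrization, chaining and a concentration inequality (Wainwright, 2019, Chapters 4 and 5). However, CEL's hypotheses also imply (i). Because $\gamma<2\beta$, we can afford the logarithm, and counting is enough.

Condition (i) is the margin condition of Mammen and Tsybakov (1999), and the faster rates it yields are well known (Massart and Nédélec, 2006). What this note offers is the proof. The shortest earlier derivation we know, by Bousquet and Zhivotovskiy (2019, Appendix A), takes the relative deviation inequalities of Vapnik and Chervonenkis as input; see Portier (2026) for a recent treatment of such inequalities. Lemma 1 below makes them unnecessary, and it needs no Hoeffding or Bernstein bound.

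The ingredients of the lemma have their own history. Swapping observations with an independent second sample goes back to Vapnik and Chervonenkis (1971). Catoni (2004) combines such swaps with exponential moments, and Zhivotovskiy and Hanneke (2016) obtain fast rates from a shifted form of symmetrization. The product we use is the bettor's wealth in the two-sample test of Shekhar and Ramdas (2021). It suits our purpose because both its average over swaps and its average over the second sample can be computed exactly.

*Proof of Proposition 2.* We first establish the product inequality.

**Lemma 1.** *Let $\mathcal H$ be a family of measurable functions $X\times X\to[1/2,3/2]$ that produces at most $M$ vectors of values on any $2n$ points. Let $\hat h\in\mathcal H$ be selected measurably from the sample so that $\prod_{i\le n}\hat h(w_i)\ge1$. Then, for every $\varepsilon>0$,*
$$\Pr\left(\int\hat h\,\mathrm d\nu\le1-\varepsilon\right)\le M(1+\varepsilon/2)^{-n}.$$

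*Proof.* Draw an independent copy $w_1',\dots,w_n'$ of the sample, and set
$$T_h=\prod_{i=1}^n\big(1+h(w_i)-h(w_i')\big)\ge0.$$
Fix the $2n$ points, and consider the $2^n$ ways of swapping some of the $w_i$ with their partners $w_i'$. The two possible values of each factor average to $1$, so each $T_h$ averages to $1$. Pick one function for each vector of values on the $2n$ points. However $\hat h$ responds to a swap, $T_{\hat h}$ is at most the sum of $T_h$ over these representatives, so its average is at most $M$. Swaps preserve the joint distribution, and therefore $\mathbf E\,T_{\hat h}\le M$.

Now integrate out the second sample alone. When $\int\hat h\,\mathrm d\nu\le1-\varepsilon$, we get
$$\mathbf E[T_{\hat h}\mid w_1,\dots,w_n]\ge\prod_{i=1}^n\big(\hat h(w_i)+\varepsilon\big)\ge(1+\varepsilon/2)^n\prod_{i=1}^n\hat h(w_i)\ge(1+\varepsilon/2)^n.$$
Markov's inequality gives the result. $\square$

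To apply the lemma, fix $\succeq^*$ and $0<t\le1/3$, and let
$$h_\succeq=\exp\big(t(\mathbf 1_\succeq-\mathbf 1_{\succeq^*})\big),\qquad\succeq\in\mathcal P.$$
These functions take values in $[1/2,3/2]$. By Sauer's lemma we may take $M=(2n+1)^V$, where $V\ge1$ bounds the VC dimension. The estimator fits at least as many observations as $\succeq^*$ does, so $\prod_ih_{\succeq_n}(w_i)\ge1$.

Suppose $\rho(\succeq,\succeq^*)\ge\eta$, with $\eta<\eta_0$. Up to null sets, $h_\succeq$ equals $e^{-t}$ on $D$, equals $e^t$ on the reversed pairs, and equals $1$ elsewhere. Hence
$$
\begin{aligned}
1-\int h_\succeq\,\mathrm d\nu&=2\int_D\big[1-qe^{-t}-(1-q)e^t\big]\,\mathrm d\lambda\\
&\ge t\int_D(2m-2t)\,\mathrm d\lambda\\
&\ge t\big(a\eta^\beta-A(2t)^{1+\alpha}\big).
\end{aligned}
$$
The first inequality uses $e^{\pm t}\le1\pm t+t^2$. The second uses (i), (ii), and the bound $2m-2t\ge m-2t\,\mathbf 1_{\{m<2t\}}$, valid because $m\ge0$ on $D$.

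Choose $t$ so that $A(2t)^{1+\alpha}=a\eta^\beta/2$. The last line of the display then equals $\varepsilon=ta\eta^\beta/2$, a constant multiple of $\eta^\gamma$. For small $\eta$ we have $t\le1/3$ and $\varepsilon\le1$, and Lemma 1 gives
$$\Pr\big(\rho(\succeq_n,\succeq^*)\ge\eta\big)\le(2n+1)^Ve^{-n\varepsilon/4}\le(16V/\varepsilon)^Ve^{-n\varepsilon/8}.$$
The last step uses $2n+1\le(16V/\varepsilon)e^{n\varepsilon/(8V)}$, a consequence of $e^x\ge1+x$. The bound does not depend on $\succeq^*$, and it is at most $\delta$ for all
$$n\ge\frac8\varepsilon\left(V\ln\frac{16V}\varepsilon+\ln\frac1\delta\right).\qquad\square$$

## 3. Monotone preferences over commodities

We next prove CEL's Corollary S.1.

Let $X=\mathbf R^d_{++}$ with the Euclidean norm, and give $X\times X$ the maximum of the two Euclidean norms. Fix a compact set $K\subset X$ with nonempty interior, and $\theta>0$ such that the $\theta$-neighborhood $K^\theta$ lies in $X$. CEL's "fudged" Hausdorff distance $\rho(\succeq,\succeq')$ is the larger of
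$$\sup\Big\{\operatorname{dist}\big(w,\ \succeq'\cap\,(K^\theta\times K^\theta)\big):w\in\ \succeq\cap\,(K\times K)\Big\}$$
and the same quantity with the two preferences exchanged. The class $\mathcal P$ is *identified on $K$* if distinct members have distinct restrictions to $K$. This serves only to ensure that $\rho$ separates them.

The assumption on errors is that, for some $C,k>0$ and all $\succeq\in\mathcal P$,
$$q(\succeq;x,y)\ge\tfrac12+C\|x-y\|^k\qquad\text{whenever }x,y\in K^\theta\text{ and }x\succ y.\tag{1}$$

**Corollary 1.** *Let $\mathcal P$ have finite VC dimension and be identified on $K$. Let its members be transitive and strictly monotone, in the sense that $x\gg y$ implies $x\succ y$. Let $\lambda$ be uniform on $K^\theta$, and let $q$ satisfy (1). Then the Kemeny-minimizing estimator is consistent, and the bound of Proposition 2 holds with*
$$\gamma=2d+2k+\frac{dk}{d+k}.$$
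*In particular, as $\eta,\delta\to0$,*
$$N(\eta,\delta)=O\left(\frac1{\eta^{4d+2k}}\ln\frac1\delta\right).$$

Following CEL, we use monotonicity to enlarge one disagreement into a product set of disagreements. Their Lemma S.1 also separates that set from the diagonal. This step can be omitted, because half of any product of two equal cubes is already far enough from the diagonal.

*Proof.* By monotonicity and transitivity, a line parallel to $(1,\dots,1)$ meets each indifference class at most once. Indifference is therefore null, by Fubini's theorem.

By (1), a pair in $K^\theta\times K^\theta$ with $x\succ^*y$ and $m(x,y)<t$ has $\|x-y\|<(t/2C)^{1/k}$. Such pairs have probability at most a constant times $t^{d/k}$. So (i) holds with $\alpha=d/k$.

Now let $\rho(\succeq,\succeq^*)\ge\eta$, where $0<\eta<\theta$. We can label the two preferences $\succeq_A,\succeq_B$ so that some $x_0,y_0\in K$ satisfy $x_0\succeq_Ay_0$, while $(x_0,y_0)$ is farther than $\eta/2$ from $\succeq_B\cap\,(K^\theta\times K^\theta)$. Put
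$$\ell=\frac{\eta}{2\sqrt d},\qquad Q=x_0+(0,\ell)^d,\qquad Q'=y_0-(0,\ell)^d.$$
Every $(x,y)\in Q\times Q'$ lies in $K^\theta\times K^\theta$ and within $\eta/2$ of $(x_0,y_0)$, so $y\succ_Bx$. On the other hand, $x\succ_Ax_0\succeq_Ay_0\succ_Ay$. Thus $D$ contains $Q\times Q'$ or $Q'\times Q$.

For each $y$, at least half of $Q$ by volume differs from $y$ by $\ell/4$ or more in the first coordinate. Hence, by (1),
$$\int_Dm\,\mathrm d\lambda\ge2C\left(\frac\ell4\right)^k\cdot\frac{\ell^{2d}}{2\operatorname{vol}(K^\theta)^2}.$$
So (ii) holds with $\beta=2d+k$. Proposition 2 gives the stated $\gamma$, which is less than $2\beta=4d+2k$. $\square$

## 4. Subjective expected utility

Last, we prove CEL's Corollary S.2, with an exponent that does not depend on the number of states or prizes.

With $s$ states and $d\ge2$ prizes, an act is an $s\times d$ matrix whose rows are lotteries, so $X=(\Delta^{d-1})^s$. Let $\mathcal P$ be the class of nonconstant subjective expected utility preferences. Each is represented by $EU(f)=p\cdot(fu)$ for a unique pair $(p,u)$ with $p\in\Delta^{s-1}$, $\sum_ju_j=0$ and $\|u\|=1$. The distance $\rho$ is the Euclidean distance between these pairs.

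The assumption on errors is now that, for some $C,k>0$ and all $\succeq\in\mathcal P$,
$$q(\succeq;f,g)\ge\tfrac12+C\,|EU(f)-EU(g)|^k\qquad\text{whenever }f\succ g.\tag{2}$$

**Corollary 2.** *Let $\lambda$ be uniform on $X$ or, more generally, have a bounded density with respect to the uniform distribution. Let $q$ satisfy (2). Then the Kemeny-minimizing estimator is consistent, and the bound of Proposition 2 holds with $\gamma=2k+1$. In particular, as $\eta,\delta\to0$,*
$$N(\eta,\delta)=O\left(\frac1{\eta^{8s(d-1)+4k}}\ln\frac1\delta\right).$$

In the variable $f-g$, a preference is a half-space and a disagreement set is a wedge. This observation replaces the construction of separating acts in CEL's Lemma S.2. It also shows that the estimator is a maximum score estimator in the sense of Manski (1975). Wedge and margin estimates are familiar in that literature (Mukherjee, Banerjee, and Ritov, 2019). For $k=1$, the exponent $3$ corresponds to the cube-root rate of Kim and Pollard (1990).

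*Proof.* Let $L$ be the Euclidean space of $s\times d$ matrices with zero row sums. Associate with $(p,u)$ the unit vector $b=pu^{\top}/\|p\|\in L$, and write $z=f-g\in L$. Then
$$EU(f)-EU(g)=\|p\|\,\langle b,z\rangle,\qquad\|p\|\ge s^{-1/2}.$$

The VC dimension is at most $\dim L$. Indeed, any $\dim L+1$ vectors $z_j$ satisfy a relation $\sum_jc_jz_j=0$ with some $c_j<0$. No $b$ can have $\langle b,z_j\rangle\ge0$ exactly when $c_j\ge0$, since that would make $\sum_jc_j\langle b,z_j\rangle$ positive.

Let $\varphi$ be the density of $\lambda$ on the affine hull of $X$. Then $z$ has density $\psi(z)=\int\varphi(g+z)\varphi(g)\,\mathrm dg$ on $L$. This density is bounded and compactly supported, so there is a constant $A_0$ such that
$$\lambda\{|\langle b,z\rangle|\le r\}\le A_0r\qquad\text{for all unit }b\in L\text{ and all }r\ge0.\tag{3}$$
In particular, indifference is null. If $b^*$ is the vector associated with $\succeq^*$, then (2) gives
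$$m(f,g)\ge2Cs^{-k/2}\langle b^*,z\rangle^k\qquad\text{whenever }f\succ^*g.\tag{4}$$
Together, (3) and (4) give (i) with $\alpha=1/k$.

For (ii), note that the parameters can be read off $b$. With $v=b^\top\mathbf 1=u/\|p\|$, we have
$$u=v/\|v\|,\qquad p=bv/\|v\|^2.$$
These formulas are smooth in $b$ on the open set where $v\ne0$. They are therefore Lipschitz on the compact set of vectors $b$ that come from $\mathcal P$. So $\rho(\succeq,\succeq^*)\ge\eta$ forces $\|b-b^*\|$, and hence the angle $\omega$ between $b$ and $b^*$, to be at least a constant times $\eta$.

The density $\psi$ is continuous, because $\varphi$ is bounded and translation is continuous in $L^1$. Also $\psi(0)=\int\varphi^2>0$. Thus $\psi$ is bounded away from zero on some ball centered at $0$. The set $D$ corresponds to the wedge $\langle b^*,z\rangle>0>\langle b,z\rangle$, which fills the fraction $\omega/(2\pi)$ of that ball. Hence $\lambda(D)\ge c\eta$, where $c>0$ does not depend on the two preferences.

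Remove from $D$ the slab $|\langle b^*,z\rangle|\le c\eta/(2A_0)$. By (3), a set of measure at least $c\eta/2$ remains. By (4), $m$ is at least a constant times $\eta^k$ on that set. So (ii) holds with $\beta=k+1$, and Proposition 2 applies with
$$\gamma=(k+1)+\frac{k+1}{1+1/k}=2k+1<8s(d-1)+4k.\qquad\square$$

[^1]: That is, $\mathbf 1_{\succeq_n}(w)$ is jointly measurable in the sample and $w$, and likewise for $\hat h(w)$ in Lemma 1. This holds whenever $\succeq_n$ is a random element for the topology of closed convergence, because the relation $w\in\ \succeq$ is closed.

[^2]: One may instead define the dimension as the largest size of an experiment on which $\mathcal P$ rationalizes every pattern of choices. By completeness, a shattered set yields such an experiment. That number is therefore at least as large, and the results here hold under either definition.

[^3]: For completeness, here is the argument of Pajor (1985). A family of subsets of a finite set shatters at least as many sets as it has members. This is clear for one member. Otherwise, split the family according to a point $z$ that belongs to some members but not all, and apply induction to the two parts. Neither part shatters a set containing $z$, and if both shatter $S$, then the whole family also shatters $S\cup\{z\}$. This proves the claim. Finally, a $j$-point set has at most $(j+1)^V$ subsets of size at most $V$.
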